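\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\fv}{\mathrm{fv}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\ins}[1]{\mathsf{#1}\ }
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\acc}{\mathrel{\triangleright}}

\title{Arcadian Automata and Predicate Intuitionistic Logic without Normalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Zielenkiewicz and Schubert showed that provability in intuitionistic first-order logic, with all connectives and no function symbols, is equivalent to the emptiness problem for Arcadian automata. We give a short proof that uses no normalisation, cut elimination or completeness theorem. Once subformulas are named by atoms, all connectives are described by clauses of one shape. An automaton with five instruction patterns executes these clauses, and a Heyting algebra built from its accepting configurations shows that it misses no theorem. We also give a computable translation from arbitrary Arcadian automata back to formulas. Four points in the printed definition of the automata are read as its authors use them.
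\end{abstract}

\section{Introduction}

A search for an intuitionistic proof resembles the computation of an alternating machine. The goal is the state, the assumptions are a memory that only grows, and eigenvariables are newly allocated names. Zielenkiewicz and Schubert~\cite{ZS} defined \emph{Arcadian automata} to capture this for full first-order logic. Their main theorem says that provability is equivalent to the emptiness problem for these automata, the question whether an accepting run exists.

Their automaton imitates natural deduction with twenty-one instruction patterns.\footnote{Numbering and comparisons refer to the arXiv version of~\cite{ZS}.} Its finite control can mention only subformulas of the input, so a proof has to be put into a special form before it can be imitated. For this they use normalisation~\cite{deGroote}, long normal forms~\cite{Urzyczyn} and a subformula property. Two simulations follow, each with a case for every inference rule. For propositional logic, Schubert, Urzyczyn and Zdanowski~\cite{SUZ} translate in both directions between formulas and monotonic automata, again through long normal forms.

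Two other lines of work supply our tools. The first replaces subformulas by new atoms and defining clauses. This device of Tseitin~\cite{Tseitin} was applied to intuitionistic logic by Mints~\cite{Mints} and by Claessen and Ros\'en~\cite{CR}. Similar naming underlies Sandqvist's completeness proof~\cite{Sandqvist} and its first-order version by Gheorghiu and Pym~\cite{GP}, and Gheorghiu~\cite{Gheorghiu} relates that semantics to proof search. We read clauses as rules on atoms, as is usual for geometric axioms~\cite{Negri}. The second line is algebraic cut elimination, due to Maehara~\cite{Maehara} and Okada~\cite{Okada}. The algebra of sets of contexts used below is their construction, with acceptance in place of cut-free derivability.

In this paper we combine these tools into a direct proof of the theorem of~\cite{ZS}, for the automata as specified in Section~\ref{sec:automata}. The combination saves work in three places.
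\begin{itemize}
\item The connectives are dealt with once, in a six-line table of clauses. Both simulations then have two cases: find the goal in the store, or apply a clause.
\item Derivations need not be normalised. The only result we import is soundness of natural deduction in Heyting algebras, and the model has to be checked on just one shape of clause.
\item The automaton has five instruction patterns, including its start. It uses four of the seven kinds of instruction and never uses the auxiliary register.
\end{itemize}
The argument in~\cite{ZS} translates formulas into automata. We add the reverse translation, so that the equivalence covers all Arcadian automata.

\paragraph{Organisation of the paper.}
Section~\ref{sec:prelim} reduces formulas to clauses. Section~\ref{sec:automata} recalls the automata, gives the two translations and derives the main theorem. Section~\ref{sec:concl} concludes.

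\section{Preliminaries}\label{sec:prelim}

For partial functions $w,w'$, the function $w\oplus w'$ equals $w$ on $\dom(w)$ and $w'$ elsewhere. Thus $[X:=d]\oplus w$ is $w$ updated at $X$.

\subsection{Intuitionistic First-Order Logic}

As in~\cite{ZS}, formulas are built from atoms $P(X_1,\dots,X_n)$, $n\ge0$, with $\bot,\land,\lor,\to,\forall,\exists$, and the only terms are variables. The sign $\vdash$ denotes derivability in the usual intuitionistic natural deduction. We omit proof terms. An empty disjunction is $\bot$ and an empty conjunction is $\bot\to\bot$.

We reserve an infinite set $\Nm$ of variables, called \emph{names}, which we do not use as bound variables. A \emph{fact} is an atom whose arguments are names, and a \emph{context} is a finite set of facts.

A \emph{complete Heyting algebra} is a complete lattice with an operation $\Rightarrow$ such that $Z\land U\le U'$ iff $Z\le U\Rightarrow U'$. Suppose every fact $F$ has a value $\sem F$ in such an algebra. Extend $\sem\cdot$ to formulas whose free variables are names, interpreting $\bot,\land,\lor,\to$ as bottom, meet, join and $\Rightarrow$, and putting
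\[
\sem{\forall X.\psi}=\bigwedge_{e\in\Nm}\sem{\psi[X:=e]},\qquad
\sem{\exists X.\psi}=\bigvee_{e\in\Nm}\sem{\psi[X:=e]}.
\]

\begin{proposition}[Soundness]\label{prop:sound}
If $\psi_1,\dots,\psi_k\vdash\psi$ and these formulas are closed, then $\sem{\psi_1}\land\dots\land\sem{\psi_k}\le\sem\psi$.
\end{proposition}

This is the textbook induction on an arbitrary derivation~\cite[Ch.~13]{TvD}. For the algebra of upward closed subsets of a poset, it is soundness for Kripke models with constant domain $\Nm$.

\subsection{Clauses}

A \emph{clause} is a closed formula
\begin{equation}\label{eq:clause}
\forall\bar X\,\Bigl(\,\bigwedge_{i=1}^{m}\forall Y(\alpha_i\to\beta_i)\ \to\ \bigvee_{j=1}^{n}\exists Y\gamma_j\Bigr),
\end{equation}
where $m,n\geq0$, the $\alpha_i,\beta_i,\gamma_j$ are atoms, and $\bar X$ lists their variables other than~$Y$. The quantifiers over $Y$ may be vacuous. An \emph{instance} of the clause is obtained by dropping $\forall\bar X$ and replacing $\bar X$ by names.

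Fix a closed formula $\varphi$. For a subformula $\psi$, let $\hat\psi$ be $\psi$ itself if it is an atom. Otherwise let $\hat\psi$ be a new predicate $P_\psi$ applied to the free variables of $\psi$. For each non-atomic $\psi$ take the universal closures of the following formulas, in which $p=\hat\psi$, $a=\hat\psi_1$ and $b=\hat\psi_2$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\psi & \text{introducing }p & \text{using }p\\ \hline
\bot & & p\to\bot\\
\psi_1\land\psi_2 & a\land b\to p & p\to a,\quad p\to b\\
\psi_1\lor\psi_2 & a\to p,\quad b\to p & p\to a\lor b\\
\psi_1\to\psi_2 & (a\to b)\to p & p\land a\to b\\
\forall Z.\psi_1 & (\forall Z.a)\to p & p\to a\\
\exists Z.\psi_1 & a\to p & p\to\exists Z.a
\end{array}
\]
Let $t$ be a new nullary atom. Each of these formulas becomes a clause, equivalent to it under the assumption $t$, when we insert vacuous quantifiers and dummy hypotheses $t$. For example, $p\land a\to b$ becomes $\forall Y(t\to p)\land\forall Y(t\to a)\to\exists Y b$ with $Y$ new.

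Let $T$ contain \emph{two copies} of each resulting clause, with variables renamed so that no two members of $T$ share a variable. We keep the copies distinct, since their variables will serve as registers. Let $g$ be the nullary atom $\hat\varphi$.

\begin{proposition}\label{prop:clauses}
$\vdash\varphi$ if and only if $T,t\vdash g$.
\end{proposition}
\begin{proof}
Each row of the table says that $p$ is equivalent to the main connective or quantifier of $\psi$ applied to $a,b$. By induction on $\psi$ we get $T,t\vdash\hat\psi\leftrightarrow\psi$, which gives ``only if''.

Conversely, in a derivation of $T,t\vdash g$ substitute $\bot\to\bot$ for $t$ and the formula $\psi$ for each predicate $P_\psi$. Such a substitution preserves the inference rules. It turns every assumption into a theorem and $g$ into $\varphi$.\qed
\end{proof}

\section{Arcadian Automata}\label{sec:automata}

An \emph{Arcadian automaton}~\cite{ZS} has a finite labelled tree with node set $A$, finitely many states, each existential or universal, and a finite set of instructions for each state. Every state is assigned to a node, which does not affect acceptance. Nodes also serve as variables. Each node $\rho$ has a set $\fv(\rho)\subseteq A$, and at an inner node this is the union of the sets of its children.

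The label of $\rho$ is an atom whose set of variables is $\fv(\rho)$, and $\rho[w]$ denotes its instance under a valuation $w$. Atomic labels lose nothing: a compound formula can be read as a predicate, its shape, applied to its free variable occurrences.

\paragraph{Operational semantics.}
An \emph{instantaneous description} (ID) is a tuple $\tup{q,\kappa,w,w',S,V}$. It consists of a state $q$, a node $\kappa$, a finite set $V$ of names, valuations $w,w':A\rightharpoonup V$ with $\fv(\kappa)\subseteq\dom(w)$, and a \emph{store} $S$ of pairs $\tup{\rho,v}$ with $v:A\rightharpoonup V$ and $\fv(\rho)\subseteq\dom(v)$. The initial ID is $\tup{q^0,\kappa^0,\emptyset,\emptyset,\emptyset,\emptyset}$ for a designated state $q^0$ and node $\kappa^0$.

Every instruction ends with a node and a state, which become the current ones. Every instruction except $\mathsf{load}$ resets $w'$ to $\emptyset$. The other effects are listed below, with $u=w'\oplus w$. A step is allowed only if its result is an ID.
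\begin{itemize}
\item $\ins{store}\rho,\rho',q'$ adds $\tup{\rho,u|_{\fv(\rho)}}$ to $S$.
\item $\ins{jmp}\rho,q'$ replaces $w$ by any $z:A\rightharpoonup V$ extending $u|_{\fv(\kappa)}$.
\item $\ins{new}\rho,q'$ adds a name $d\notin V$ to $V$ and replaces $w$ by $[\kappa:=d]\oplus w$.
\item $\ins{check}\rho,\rho',q'$ requires some $\tup{\rho,v}\in S$ with $\rho[v]=\kappa[w]$.
\item $\ins{instL}\rho,\rho',q'$ adds a name $d\notin V$ to $V$ and $\tup{\rho,([\pi:=d]\oplus u)|_{\fv(\rho)}}$ to $S$, where $\pi$ is the parent of $\rho$.
\item $\ins{instR}\rho,q'$ requires $\rho$ to be a child of $\kappa$, and replaces $w$ by $[\nu:=d]\oplus w|_{\fv(\rho)}$ for some $\nu\in\fv(\rho)\setminus\fv(\kappa)$ and $d\in V$.
\item $\ins{load}\rho,q'$ acts as $\mathsf{jmp}$ and sets $w'$ to any valuation $A\rightharpoonup V$.
\end{itemize}
Acceptance is defined inductively. An instruction \emph{succeeds} at an ID if one of its results accepts. An existential ID \emph{accepts} if some instruction of its state succeeds, and a universal ID accepts if all of them do. The automaton is \emph{non-empty} if its initial ID accepts.

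\begin{remark}\label{rem:reading}
The definition printed in~\cite{ZS} needs interpretation at four points. In each we have followed its authors' usage.
\begin{enumerate}
\item The equation for $\fv$ is not imposed at leaves, where it would force all these sets to be empty; see~\cite[Sect.~4.1]{Z}. Our proofs also hold if, as in a syntax tree, each node is removed from its own set.
\item $\mathsf{new}$ binds the name it creates, as in pattern~(4) of~\cite[Fig.~2]{ZS}.
\item $\mathsf{check}$ compares instances of labels and passes to $q'$, as in the proof of~\cite[Lemma~1]{ZS}.
\item The choice among the results of one instruction is existential even in a universal state, as pattern~(5) of~\cite[Fig.~2]{ZS} requires.
\end{enumerate}
\end{remark}

\subsection{From formulas to automata}

Let $\varphi,T,t,g$ be as in Section~\ref{sec:prelim}. We write $\bar X_c$ and $Y_c$ for the variables of a clause $c\in T$. The \emph{branches} of the clause~\eqref{eq:clause} at an atom $\tau$ are the pairs
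\[
(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m),\qquad(\gamma_1,\tau),\dots,(\gamma_n,\tau).
\]
A branch $(\alpha,\beta)$ stands for the task ``take a new $Y$, assume $\alpha$ and prove $\beta$''.

The tree of the automaton $\Aut_\varphi$ begins with a path, made of a root followed by all variables of $T$, with each $Y_c$ below $\bar X_c$. The children of the last node of the path are the leaves. They are $t$, $g$ and the atoms of $T$, each labelled by itself. This determines $\fv$, and $\bar X_c\subseteq\fv(Y_c)$ for every $c$. The labels of inner nodes are immaterial. The initial node is $t$, and the instructions are:
\[
\begin{array}{r@{\;:\;}l@{\qquad}l}
q^0 & \ins{new}t,\ s_{t,g} & \\
s_{\alpha,\beta} & \ins{store}\alpha,\ \beta,\ q_\beta & \\
q_\tau & \ins{check}\rho,\ t,\ q_{\mathrm{yes}} & \text{for each node }\rho,\\
q_\tau & \ins{jmp}Y_c,\ r_{\tau,c} & \text{for each $c\in T$ sharing no variable with }\tau,\\
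r_{\tau,c} & \ins{new}\alpha,\ s_{\alpha,\beta} & \text{for each branch $(\alpha,\beta)$ of $c$ at }\tau.
\end{array}
\]
Here $\alpha,\beta,\tau$ range over leaves. The states $r_{\tau,c}$ and $q_{\mathrm{yes}}$ are universal and the others are existential. The state $q_{\mathrm{yes}}$ has no instructions, so it accepts. Each state is entered at only one node, to which we assign it.

A \emph{goal ID} is an ID $\tup{q_\tau,\tau,w,\emptyset,S,V}$, written $(\tau,w,S,V)$ for short. Its \emph{goal} is the fact $\tau[w]$, and its \emph{context} is $\Gamma_S=\{\rho[v]\mid\tup{\rho,v}\in S\}$. The first two steps of a run create a name and reach a goal ID with context $\{t\}$ and goal~$g$. At a goal ID the automaton has exactly two options.
\begin{description}
\item[Look up.] Accept if $\tau[w]\in\Gamma_S$.
\item[Apply a clause.] Choose $c\in T$ sharing no variable with $\tau$, and $z:A\rightharpoonup V$ that agrees with $w$ on $\fv(\tau)$ and is defined on $\fv(Y_c)$. For every branch $(\alpha,\beta)$ of $c$ at $\tau$, take $d\notin V$, put $z_d=[Y_c:=d]\oplus z$, and continue from
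\begin{equation}\label{eq:step}
(\beta,\ z_d,\ S\cup\{\tup{\alpha,z_d|_{\fv(\alpha)}}\},\ V\cup\{d\}).
\end{equation}
\end{description}
The second option is the sequence $\mathsf{jmp}$, $\mathsf{new}$, $\mathsf{store}$. These steps are allowed because $z_d$ is defined on all variables of $c$ and $\tau$. The ID~\eqref{eq:step} has context $\Gamma_S\cup\{\alpha[z_d]\}$ and goal $\beta[z_d]$. Since $Y_c$ does not occur in $\tau$, we have $\tau[z_d]=\tau[w]$, so the branches $(\gamma_j,\tau)$ keep the old goal.

\paragraph{Example.}
Let $\varphi=(\forall X.P(X))\to\exists X.P(X)$, and let $a$ and $b$ be the atoms for its two sides. We omit the padding. The run creates a name $d$ and sets the goal $g$. It applies $(a\to b)\to g$. One branch stores $g$ and ends by a look-up; the other stores $a$ and has goal $b$. Applying $\forall X(P(X)\to b)$ at $d$ likewise leaves only the goal $P(d)$. Finally it applies $\forall X(a\to P(X))$ at $d$, and both branches end by a look-up.

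\paragraph{From derivability to acceptance.}
Let $\Gamma$ be a context and $F$ a fact. A goal ID $(\tau,w,S,V)$ \emph{realises} $(\Gamma,F)$ if there is a total map $\sigma:\Nm\to V$ with $\sigma\Gamma\subseteq\Gamma_S$ and $\sigma F=\tau[w]$. We write
\[
\Gamma\acc F\quad\text{when every goal ID that realises $(\Gamma,F)$ accepts.}
\]
Weakening and renaming are built into this definition, so we need not prove them for runs. When an instance of a clause is fixed and $\alpha$ is an atom of the clause, $\alpha(e)$ denotes the corresponding atom of the instance with the name $e$ in place of $Y$.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] $\{F\}\acc F$. If $\Gamma\acc F$ and $\Gamma\subseteq\Gamma'$, then $\Gamma'\acc F$.
\item[(b)] Fix an instance of a clause~\eqref{eq:clause} of $T$. If $\Gamma,\alpha_i(e)\acc\beta_i(e)$ and $\Gamma,\gamma_j(e)\acc F$ for all $i$, all $j$ and all names $e$, then $\Gamma\acc F$.
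\end{enumerate}
\end{lemma}
\begin{proof}
(a) An ID that realises $(\{F\},F)$ accepts by a look-up. An ID that realises $(\Gamma',F)$ also realises $(\Gamma,F)$.

(b) Let $(\tau,w,S,V)$ realise $(\Gamma,F)$ through $\sigma$. One of the two copies of the clause shares no variable with $\tau$. Call it $c$, and let $\theta:\bar X_c\to\Nm$ give the fixed instance. Apply $c$ with a total $z:A\to V$ that equals $w$ on $\fv(\tau)$ and $\sigma\circ\theta$ on $\bar X_c$. Such a $z$ exists because these two sets are disjoint and $V\neq\emptyset$.

Take $d\notin V$ and a name $e$ that does not occur in $\Gamma$, $F$ or the range of $\theta$. The map $\sigma'=[e:=d]\oplus\sigma$ agrees with $\sigma$ on $\Gamma$ and $F$, and sends $\alpha(e)$ to $\alpha[z_d]$ for every atom $\alpha$ of $c$. Through $\sigma'$, the ID~\eqref{eq:step} for the branch $(\alpha_i,\beta_i)$ realises $(\Gamma\cup\{\alpha_i(e)\},\beta_i(e))$, and the one for $(\gamma_j,\tau)$ realises $(\Gamma\cup\{\gamma_j(e)\},F)$. By assumption all of them accept. Hence so does $(\tau,w,S,V)$.\qed
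\end{proof}

\begin{lemma}\label{lem:complete}
If $T,t\vdash g$ then $\{t\}\acc g$.
\end{lemma}
\begin{proof}
For a context $\Delta$ and a fact $F$, define a set of contexts
\[
K(\Delta,F)=\{\Gamma\mid\Gamma\cup\Delta\acc F\}.
\]
Let $H$ consist of all intersections of such sets, ordered by inclusion. This is a complete lattice. Meets are intersections, and the join of a family is the intersection of those $K(\Delta,F)$ that include all its members. By Lemma~\ref{lem:closure}(a), every member of $H$ is closed under enlarging contexts. For $U,U'\in H$ put
\[
U\Rightarrow U'=\{\Gamma\mid\Gamma\cup\Delta\in U'\text{ for all }\Delta\in U\}.
\]
This set is in $H$, being the intersection of the sets $K(\Delta\cup\Delta',F)$ with $\Delta\in U$ and $U'\subseteq K(\Delta',F)$. For $Z\in H$ we have $Z\cap U\subseteq U'$ iff $Z\subseteq U\Rightarrow U'$: use closure under enlarging from left to right, and take $\Delta=\Gamma$ from right to left. So $H$ is a complete Heyting algebra.

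Let $\sem F$ be the least member of $H$ that has the context $\{F\}$ as an element. Since $\{F\}\acc F$,
\begin{equation}\label{eq:sandwich}
\{F\}\in\sem F\subseteq K(\emptyset,F).
\end{equation}

We claim that every clause of $T$ has the top value. Fix an instance, and let $\Gamma$ belong to the value of its premise. Then $\Gamma\in\sem{\alpha_i(e)}\Rightarrow\sem{\beta_i(e)}$, so~\eqref{eq:sandwich} gives
\[
\Gamma,\alpha_i(e)\acc\beta_i(e)\qquad\text{for all }i,e.
\]
The value of the conclusion is the join of all $\sem{\gamma_j(e)}$. Consider any $K(\Delta,F)$ that includes all these sets. By~\eqref{eq:sandwich},
\[
\Delta,\gamma_j(e)\acc F\qquad\text{for all }j,e.
\]
The two parts of Lemma~\ref{lem:closure} yield $\Gamma\cup\Delta\acc F$, that is, $\Gamma\in K(\Delta,F)$. Thus $\Gamma$ belongs to the join, and the claim holds.

By Proposition~\ref{prop:sound} and~\eqref{eq:sandwich}, $\{t\}\in\sem t\subseteq\sem g\subseteq K(\emptyset,g)$.\qed
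\end{proof}

In the opposite direction, each application of a clause is a valid inference.

\begin{lemma}\label{lem:sound}
If a goal ID $(\tau,w,S,V)$ accepts, then $T,\Gamma_S\vdash\tau[w]$.
\end{lemma}
\begin{proof}
We use induction on acceptance. After a look-up, $\tau[w]$ is an assumption. Suppose the clause~\eqref{eq:clause} is applied with valuation $z$, and fix the instance given by~$z$. The induction hypothesis for the IDs~\eqref{eq:step} gives
\[
T,\Gamma_S,\alpha_i(d)\vdash\beta_i(d),\qquad T,\Gamma_S,\gamma_j(d)\vdash\tau[w]
\]
for all $i$ and $j$. In each branch $d\notin V$, so $d$ does not occur in $T$, $\Gamma_S$, $\tau[w]$ or the instance. By $(\to I)$, $(\forall I)$ and $(\land I)$, the judgements on the left prove the premise of the instance. Its conclusion follows. From it and the judgements on the right we get $\tau[w]$ by $(\lor E)$ and $(\exists E)$, or by $(\bot E)$ if $n=0$.\qed
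\end{proof}

\subsection{From automata to formulas}

This subsection is independent of the previous one, and is needed only for the direction not treated in~\cite{ZS}. We write the definition of acceptance as a set of axioms, and check them in a Kripke model of the kind used in logic programming~\cite{Miller}.

Let $\Aut$ be any Arcadian automaton. Call $h=\tup{q,\kappa,w,w'}$ the \emph{head} of an ID, and $\tup{q,\kappa,\dom(w),\dom(w')}$ its \emph{type}. There are finitely many types, and we take a new predicate for each. The atom $\code h$ is the predicate for the type of $h$ applied to the values of $w$ and $w'$ in a fixed order. We allow arbitrary variables as values here. For a node $\rho$ and an atom $\alpha=P(\bar Z)$, let $\alpha^\rho=P^\rho(\bar Z)$, where $P^\rho$ is a new predicate. With a further unary predicate $D$, put
\[
\Delta_{S,V}=\{\rho[v]^\rho\mid\tup{\rho,v}\in S\}\cup\{D(d)\mid d\in V\}.
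\]

For an instruction $I$ we define a formula $\delta(h,I)$, meant to say that $I$ succeeds. Apart from picking names, executing $I$ involves only a finite choice: the domains of the new valuations, and the node $\nu$ of $\mathsf{instR}$. Which choices are allowed depends only on $I$ and the type of $h$. For each allowed choice, let $h'$ be the resulting head, with a new variable $Y$ for the created name and new variables $Z_1,\dots,Z_k$ for the values picked freely from $V$. Then $\delta(h,I)$ is the disjunction, over the allowed choices, of the following formulas. Here $\rho$ is the first argument of $I$, and $u,\pi$ are as in the operational semantics.
\[
\begin{array}{l@{\qquad}l}
\mathsf{store} & \rho[u]^\rho\to\code{h'}\\
\mathsf{check} & \kappa[w]^\rho\land\code{h'}\\
\mathsf{new} & \forall Y\bigl(D(Y)\to\code{h'}\bigr)\\
\mathsf{instL} & \forall Y\bigl(D(Y)\to\rho[\,[\pi:=Y]\oplus u\,]^\rho\to\code{h'}\bigr)\\
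\mathsf{jmp},\ \mathsf{instR},\ \mathsf{load} & \exists Z_1\dots Z_k\bigl(D(Z_1)\land\dots\land D(Z_k)\land\code{h'}\bigr)
\end{array}
\]
For each type take a head $h$ whose values are distinct variables. The finite set $T_\Aut$ contains the universal closure of
\[
\Bigl(\bigwedge_I\delta(h,I)\Bigr)\to\code h\qquad\text{or}\qquad\Bigl(\bigvee_I\delta(h,I)\Bigr)\to\code h,
\]
according as the state of $h$ is universal or existential, with $I$ ranging over the instructions of that state. The same implication for any other head of this type is obtained by instantiation. Let $h_0$ be the head of the initial ID.

\begin{lemma}\label{lem:back}
$\Aut$ is non-empty if and only if $T_\Aut\vdash\code{h_0}$.
\end{lemma}
\begin{proof}
For ``only if'' we show by induction that $T_\Aut,\Delta_{S,V}\vdash\code h$ for every accepting ID $\tup{h,S,V}$. Suppose $I$ succeeds with result $\tup{h',S',V'}$. The induction hypothesis gives $T_\Aut,\Delta_{S',V'}\vdash\code{h'}$. From this we derive $T_\Aut,\Delta_{S,V}\vdash\delta(h,I)$ by introduction rules. The facts added by the step are discharged by $(\to I)$. A created name is outside $V$, so $(\forall I)$ applies to it. The fact tested by $\mathsf{check}$, and $D(d)$ for each picked name $d$, are in $\Delta_{S,V}$. The axiom for the type of $h$ now gives $\code h$.

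For ``if'' take the Kripke model with constant domain $\Nm$ whose worlds are the pairs $(S,V)$ that occur in IDs, ordered by inclusion in both components. The world $(S,V)$ forces a fact with predicate $D$ or $P^\rho$ iff that fact is in $\Delta_{S,V}$. It forces $\code h$ iff every ID $\tup{h,S',V'}$ with $(S',V')\ge(S,V)$ accepts. Both conditions persist to later worlds.

If $\tup{h,S,V}$ is an ID and $(S,V)$ forces $\delta(h,I)$, then $I$ succeeds at this ID. Indeed, a forced disjunct describes an allowed step: its test is satisfied, its witnesses lie in $V$, and for $Y$ we take any name outside $V$. Let $\tup{h',S',V'}$ be the result. The world $(S',V')$ forces the hypotheses of the disjunct, if there are any. So it forces $\code{h'}$, and the result accepts.

Now suppose a world forces the premise of the implication for a head $h$. Then so does every later world $(S,V)$. By the previous paragraph $\tup{h,S,V}$ accepts whenever it is an ID, so the first world forces $\code h$. Hence $T_\Aut$ is forced everywhere. If $T_\Aut\vdash\code{h_0}$, then by Proposition~\ref{prop:sound} the world $(\emptyset,\emptyset)$ forces $\code{h_0}$, and the initial ID accepts.\qed
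\end{proof}

\begin{theorem}[Main theorem]
Provability in intuitionistic first-order logic without function symbols and non-emptiness of Arcadian automata, read as in Remark~\ref{rem:reading}, are many-one equivalent. More precisely:
\begin{enumerate}
\item from a formula one can compute in polynomial time an automaton that is non-empty iff the formula is provable;
\item from an automaton one can compute a formula that is provable iff the automaton is non-empty.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\varphi$ be the universal closure of the given formula. The set $T$ has linearly many clauses, each with a bounded number of atoms, so $\Aut_\varphi$ can be built in polynomial time. Its first two steps lead to a goal ID with context $\{t\}$, goal $g$ and $V\ne\emptyset$. Such an ID realises $(\{t\},g)$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound} it accepts iff $T,t\vdash g$. By Proposition~\ref{prop:clauses} this holds iff $\vdash\varphi$.

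2. By Lemma~\ref{lem:back} we can take $\bigl(\bigwedge T_\Aut\bigr)\to\code{h_0}$.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

The equivalence between provability and non-emptiness needs no theory of normal proofs. It is enough that the automaton can apply one kind of clause, since this alone makes the clauses true in a Heyting algebra defined from acceptance.

Our automaton differs from that of~\cite{ZS}. Lemma~\ref{lem:sound} and Proposition~\ref{prop:clauses} turn its accepting runs into derivations, but we do not claim that these are normal, which the theorem does not require. The reverse translation may use exponentially many predicates, and we claim only that it is computable.

\end{document}
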